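\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,mathrsfs,cite}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\g}{\boldsymbol{g}}

\title{A Short Proof of the Information-State Theorem for Worst-Case Discounted Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that minimizes a worst-case discounted cost from partial observations can replace its growing memory by an information state. Dave, Faros, Venkatesh, and Malikopoulos proved this for bounded costs and perfect recall, with explicit error bounds for every step of value iteration. We give a short, self-contained proof of their theorem, with the same bounds and no added assumption. It rests on one identity: optimizing the last control law of a truncated problem applies the dynamic programming operator to its terminal cost. No memory-based dynamic program is needed. The same computation yields an optimal strategy whenever minimizing actions exist. For observable costs and a Lipschitz approximate value function, it also yields their bounds for approximate information states.
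\end{abstract}

\section{Introduction}

In worst-case control with partial observations, an action may depend on everything the agent has seen. An \textit{information state} is a summary of this memory on which a dynamic program (DP) can be run without loss. Such summaries go back at least to Bertsekas and Rhodes \cite{BR}, and Bernhard \cite{Bernhard} treated them with a $(\max,+)$ analogue of probability. Definitions that also admit approximation were given for stochastic systems in \cite{AIS} and for finite-horizon worst-case additive costs in \cite{finite}. Dave, Faros, Venkatesh, and Malikopoulos \cite{DFVM} handled the discounted infinite horizon without a state-space model. Their main theorem \cite[Theorem 1]{DFVM} bounds the gap between the optimal value and each iterate of a time-invariant DP.

The proof in \cite{DFVM}, which is the only one we know, passes through two families of finite-horizon functions defined recursively on memories. Two backward inductions and a cited finite-horizon DP theorem relate these functions to the true values. A third induction relates them to the iterates. That induction is then repeated for observable costs and for approximate information states, and two further lemmas produce an optimal strategy.

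We instead fix one memory and work with a single number, the optimal worst-case cost of stopping at time $k$ with a terminal cost $\Lambda$. This number satisfies $F_{k+1}(\Lambda)=F_k(\mathcal{T}\Lambda)$, where $\mathcal{T}$ is the DP operator, and the theorem follows by iteration. The tools are classical. Optimizing the last control law first is an old device \cite{Blackwell64}, whose minimax form appears in \cite[Section 1.6]{Bertsekas}. Our regrouping of suprema is the $(\max,+)$ form of iterated conditioning, as in \cite{Bernhard}. The closest argument we know is Kjellqvist's \cite[Theorem 5]{Kjellqvist}. It treats an undiscounted state-space problem with a particular information state and invokes finite-horizon DP for the minimization.

This note contributes: (1) a direct proof of \cite[Theorem 1]{DFVM} (Theorem \ref{thm:main}), and of the optimality of minimizing actions when they exist (Corollary \ref{cor:opt}); and (2) proofs, from the same computation, of the other two theorems of \cite{DFVM}, which concern observable costs (Theorems \ref{thm:obs} and \ref{thm:approx}). The results are those of \cite{DFVM}, apart from small refinements in Theorem \ref{thm:approx}.

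Section \ref{sec:problem} sets up the model, and Section \ref{sec:main} proves the main theorem. Section \ref{sec:obs} treats observable costs, Section \ref{sec:example} gives an example of tightness, and Section \ref{sec:conc} concludes.

\subsection{Notation and Preliminaries}

\textbf{1) Ranges:} An uncertain variable is a function on a sample space $\Omega$. We write $[[X|y]]$ for the set of values that $X$ takes where $Y=y$, and we set $\sup\emptyset:=-\infty$.

\textbf{2) Termwise Minimization:} For nonempty sets $\mathscr{X},\mathcal{U}$ and a bounded function $f:\mathscr{X}\times\mathcal{U}\to\mathbb{R}$,
\begin{equation}\label{eq:swap}
\inf_{\phi:\mathscr{X}\to\mathcal{U}}\ \sup_{x\in\mathscr{X}} f(x,\phi(x))
=\sup_{x\in\mathscr{X}}\ \inf_{u\in\mathcal{U}} f(x,u).
\end{equation}
The inequality $\geq$ holds term by term. For $\leq$, take any $\delta>0$ and choose each $\phi(x)$ so that $f(x,\phi(x))\leq\inf_u f(x,u)+\delta$.

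\section{Problem Formulation}\label{sec:problem}

We use the input-output model of \cite{DFVM}. A point $\omega\in\Omega:=\mathcal{W}^{\mathbb{N}}$ lists the disturbances $W_0,W_1,\dots$. Together with the actions $U_t\in\mathcal{U}$, it determines the observations $Y_0=h_0(W_0)$ and $Y_{t+1}=h_{t+1}(W_{0:t},U_{0:t})$, and the costs $C_t=d_t(W_{0:t},U_{0:t})$. Costs lie in a set $\mathcal{C}\subseteq[c^{\min},c^{\max}]\subset\mathbb{R}_{\geq0}$. The memory is $M_t:=(Y_{0:t},U_{0:t-1})$, and a strategy $\g=(g_0,g_1,\dots)$ is any sequence of control laws $U_t=g_t(M_t)$. For a discount $\gamma\in(0,1)$, the accrued cost is $A_t:=\sum_{\ell<t}\gamma^\ell C_\ell$ and the total cost is $A_\infty$. Every run satisfies
\begin{equation}\label{eq:tail}
\frac{\gamma^k c^{\min}}{1-\gamma}\leq A_\infty-A_k\leq\frac{\gamma^k c^{\max}}{1-\gamma},\qquad k\in\mathbb{N}.
\end{equation}

For a memory $m$ at time $k$, let $\Omega(m)$ be the set of $\omega$ that produce the observations in $m$ when the actions in $m$ are applied. We consider only \textit{feasible} memories, those with $\Omega(m)\neq\emptyset$. Evaluating $A_k$ with the same actions, we put
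\begin{equation*}
\alpha(m):=\sup_{\omega\in\Omega(m)}A_k=\sup_{a\in[[A_k|m]]}a.
\end{equation*}

To \textit{run $\g$ from $m_t$} is to take $\omega\in\Omega(m_t)$, apply the actions recorded in $m_t$, and follow $\g$ from time $t$ on. The value functions of \cite{DFVM}, which include the cost already accrued, are then
\begin{equation*}
V_t^{\g}(m_t):=\sup_{\omega\in\Omega(m_t)}A_\infty,\qquad
V_t(m_t):=\inf_{\g}V_t^{\g}(m_t).
\end{equation*}

\begin{problem}\label{prob}
Compute $V_t$ and, if one exists, a strategy that minimizes the worst-case total cost $\sup_{y_0}V_0^{\g}(y_0)$.
\end{problem}

As usual, conditioning on the memory removes the dependence on the strategy. Run $\g$ from $m_t$ and let $k\geq t$. The set $[[M_k|m_t]]^{\g}$ of memories reached at time $k$ depends only on $g_t,\dots,g_{k-1}$, and each $m$ in it satisfies
\begin{equation}\label{eq:fiber}
\{\omega\in\Omega(m_t)\mid M_k=m\}=\Omega(m).
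\end{equation}
Indeed, a run that reaches $m$ has used the actions in $m$, which gives $\subseteq$. Since such a run exists, $\g$ answers each proper prefix of $m$, from time $t$ on, with the next action recorded in $m$. Hence every $\omega\in\Omega(m)$ retraces $m$.

\section{Dynamic Program and Information States}\label{sec:main}

We first recall the definition and the DP, and then prove the theorem.

\subsection{Information States}

Let $S_k=\sigma_k(M_k)$ take values in a fixed set $\mathcal{S}$. For a memory $m$ at time $k$, let $\Omega(m,u,c,s')$ be the set of $\omega\in\Omega(m)$ for which the action $U_k=u$ gives $C_k=c$ and $S_{k+1}=s'$.

\begin{definition}\label{def:info}
The variable $S_k$ is an \textit{information state} if there is a time-invariant function $\rho(c,s'|s,u)\in[-\infty,0]$, with $\sup_{c,s'}\rho(c,s'|s,u)=0$ for all $s,u$, such that
\begin{equation}\label{eq:info}
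\sup_{\omega\in\Omega(m,u,c,s')}A_k=\alpha(m)+\rho(c,s'|\sigma_k(m),u)
\end{equation}
for all $k,u,c,s'$ and all feasible $m$ at time $k$.
\end{definition}

The left side of \eqref{eq:info} minus $\alpha(m)$ is the \textit{accrued distribution} $r_k(c,s'|m,u)$ of \cite[Definition 2]{DFVM}. Thus \eqref{eq:info} is the condition $r_k=\rho$ of \cite[Definition 3]{DFVM}. We will not need the metric assumptions made there.

For a bounded function $\Lambda:\mathcal{S}\times(0,1]\to\mathbb{R}$, define
\begin{align*}
Q_\Lambda(s,z,u)&:=\sup_{c\in\mathcal{C},\,s'\in\mathcal{S}}
\Big(c+\gamma\Lambda(s',\gamma z)+\frac{\rho(c,s'|s,u)}{z}\Big),\\
[\mathcal{T}\Lambda](s,z)&:=\inf_{u\in\mathcal{U}}Q_\Lambda(s,z,u).
\end{align*}
Both functions are bounded because $\sup_{c,s'}\rho=0$. The DP consists of the iterates $\Lambda^0:=0$ and $\Lambda^{n+1}:=\mathcal{T}\Lambda^n$.

\begin{theorem}[{\cite[Theorem 1]{DFVM}}]\label{thm:main}
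Let $S_k$ be an information state. For all $n,t\in\mathbb{N}$ and every feasible $m_t$,
\begin{multline}\label{eq:main}
\frac{\gamma^{n+t}c^{\min}}{1-\gamma}
\leq V_t(m_t)-\alpha(m_t)-\gamma^t\Lambda^n(\sigma_t(m_t),\gamma^t)\\
\leq\frac{\gamma^{n+t}c^{\max}}{1-\gamma}.
\end{multline}
\end{theorem}

\begin{proof}
Run $\g$ from $m_t$. For $k\geq t$ and bounded $\Lambda$, let
\begin{equation}\label{eq:F}
F_k^{\g}(\Lambda):=\sup_{\omega\in\Omega(m_t)}\big(A_k+\gamma^k\Lambda(S_k,\gamma^k)\big),
\end{equation}
and let $F_k(\Lambda):=\inf_{\g}F_k^{\g}(\Lambda)$. Below, $m$ ranges over $[[M_k|m_t]]^{\g}$ and $s$ stands for $\sigma_k(m)$. Grouping the points $\omega$ by the value of $M_k$, as in \eqref{eq:fiber}, gives
\begin{equation}\label{eq:now}
F_k^{\g}(\Lambda)=\sup_m\big(\alpha(m)+\gamma^k\Lambda(s,\gamma^k)\big).
\end{equation}
Grouping them by the value of $(M_k,C_k,S_{k+1})$, and using $A_{k+1}=A_k+\gamma^kC_k$ and \eqref{eq:info}, gives
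\begin{align}
F_{k+1}^{\g}(\Lambda)
&=\sup_{m,c,s'}\big(\alpha(m)+\rho(c,s'|s,g_k(m))\nonumber\\
&\qquad\qquad+\gamma^kc+\gamma^{k+1}\Lambda(s',\gamma^{k+1})\big)\nonumber\\
&=\sup_m\big(\alpha(m)+\gamma^kQ_\Lambda(s,\gamma^k,g_k(m))\big).\label{eq:next}
\end{align}
The range of $m$ does not depend on $g_k$. By \eqref{eq:swap}, the infimum of \eqref{eq:next} over $g_k$ is therefore \eqref{eq:now} with $\mathcal{T}\Lambda$ in place of $\Lambda$. Taking the infimum over the other control laws yields
\begin{equation}\label{eq:key}
F_{k+1}(\Lambda)=F_k(\mathcal{T}\Lambda).
\end{equation}
Applying \eqref{eq:key} $n$ times,
\begin{align*}
\inf_{\g}\sup_{\omega\in\Omega(m_t)}A_{t+n}&=F_{t+n}(0)=F_t(\Lambda^n)\\
&=\alpha(m_t)+\gamma^t\Lambda^n(\sigma_t(m_t),\gamma^t).
\end{align*}
Replacing $A_{t+n}$ by $A_\infty$ turns the left side into $V_t(m_t)$, so \eqref{eq:tail} gives \eqref{eq:main}.
\end{proof}

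\subsection{Optimal Strategies}

The operator $\mathcal{T}$ is monotone, and $\mathcal{T}(\Lambda+b)=\mathcal{T}\Lambda+\gamma b$ for constants $b$. As in \cite{Blackwell65}, this gives $\mathcal{T}\Lambda\leq\mathcal{T}\Lambda'+\gamma\|\Lambda-\Lambda'\|_\infty$, so $\mathcal{T}$ is a contraction. By Banach's theorem, $\Lambda^n$ converges uniformly to its unique bounded fixed point $\Lambda^\infty$. Also, by \eqref{eq:tail}, the expression inside the supremum in \eqref{eq:F} tends to $A_\infty$ uniformly in $\omega$ and $\g$. Hence, for every bounded $\Lambda$, as $k\to\infty$,
\begin{equation}\label{eq:limit}
F_k^{\g}(\Lambda)\to V_t^{\g}(m_t),\qquad F_k(\Lambda)\to V_t(m_t).
\end{equation}

\begin{corollary}\label{cor:opt}
Let $S_k$ be an information state. For every feasible $m_t$,
\begin{equation*}
V_t(m_t)=\alpha(m_t)+\gamma^t\Lambda^\infty(\sigma_t(m_t),\gamma^t).
\end{equation*}
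If $\pi^*(s,z)$ minimizes $Q_{\Lambda^\infty}(s,z,\cdot)$ for all $s,z$, then the strategy $g_k^*(m):=\pi^*(\sigma_k(m),\gamma^k)$ satisfies $V_t^{\g^*}=V_t$ for all $t$, and so solves Problem \ref{prob}.
\end{corollary}

\begin{proof}
For the first claim, let $n\to\infty$ in \eqref{eq:main}. For $\g=\g^*$ and $\Lambda=\Lambda^\infty$, the right sides of \eqref{eq:now} and \eqref{eq:next} coincide. Thus $F_k^{\g^*}(\Lambda^\infty)$ is constant in $k$. It equals $V_t(m_t)$ at $k=t$ and tends to $V_t^{\g^*}(m_t)$.
\end{proof}

\section{Systems with Observable Costs}\label{sec:obs}

Now let $M_t=(Y_{0:t},C_{0:t-1},U_{0:t-1})$. This is the model of Section \ref{sec:problem} with $(Y_{t+1},C_t)$ as the observation. Its only new feature is that $A_k=\alpha(m)$ throughout $\Omega(m)$.

Let $S_k=\sigma_k(M_k)\in\mathcal{S}$, and let $\mathcal{K}(s,u)\subseteq\mathcal{C}\times\mathcal{S}$ be nonempty, time-invariant sets of predicted costs and next states. In \cite{DFVM}, these sets are the ranges $[[C,S'|s,u]]$. For bounded $\Lambda:\mathcal{S}\to\mathbb{R}$, put
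\begin{equation*}
\hat{Q}_\Lambda(s,u):=\sup_{(c,s')\in\mathcal{K}(s,u)}\big(c+\gamma\Lambda(s')\big)
\end{equation*}
and $[\hat{\mathcal{T}}\Lambda](s):=\inf_u\hat{Q}_\Lambda(s,u)$. This operator is a contraction for the same reason as $\mathcal{T}$. We write $\hat\Lambda^n:=\hat{\mathcal{T}}^n0$ for its iterates and $\hat\Lambda^\infty$ for their limit.

\begin{theorem}[{\cite[Theorem 2]{DFVM}}]\label{thm:obs}
Let costs be observable, and let $[[C_k,S_{k+1}|m,u]]=\mathcal{K}(\sigma_k(m),u)$ for all $k,u$ and feasible $m$. Then \eqref{eq:main} holds with $\hat\Lambda^n(\sigma_t(m_t))$ in place of $\Lambda^n(\sigma_t(m_t),\gamma^t)$.
\end{theorem}

\begin{proof}
Since $A_k=\alpha(m)$ on $\Omega(m)$, condition \eqref{eq:info} holds with $\rho(\cdot,\cdot|s,u)$ equal to $0$ on $\mathcal{K}(s,u)$ and to $-\infty$ elsewhere. For this $\rho$ we have $\Lambda^n(s,z)=\hat\Lambda^n(s)$, and Theorem \ref{thm:main} applies.
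\end{proof}

\subsection{Approximate Information States}

Let $\mathcal{S}$ have a metric $\eta$, and give $\mathcal{C}\times\mathcal{S}$ the metric $|c-\tilde c|+\eta(s,\tilde s)$, as in \cite[Appendix C]{DFVM}. Let $\mathcal{H}$ denote the Hausdorff distance. For a bounded, $L_f$-Lipschitz function $f$ and nonempty sets $\mathscr{X},\mathscr{Y}$,
\begin{equation}\label{eq:haus}
\mathcal{H}(\mathscr{X},\mathscr{Y})\leq\epsilon
\ \Longrightarrow\
\big|\sup_{\mathscr{X}}f-\sup_{\mathscr{Y}}f\big|\leq L_f\,\epsilon,
\end{equation}
because, for any $\delta>0$, each point of either set is within $\epsilon+\delta$ of a point of the other.

\begin{definition}\label{def:approx}
The variable $S_k$ is an \textit{approximate information state} with error $\epsilon\geq0$ if, for all $k,u$ and feasible $m$,
\begin{equation*}
\mathcal{H}\big([[C_k,S_{k+1}|m,u]],\,\mathcal{K}(\sigma_k(m),u)\big)\leq\epsilon.
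\end{equation*}
\end{definition}

The identity \eqref{eq:key} now holds up to an error at each step. We add these errors, as in the usual Bellman residual argument.

\begin{theorem}\label{thm:approx}
Let costs be observable, let $S_k$ satisfy Definition \ref{def:approx}, and let $\hat\Lambda^\infty$ be $L$-Lipschitz. Put $\hat L:=\max\{\gamma L,1\}$ and $\beta:=\hat L\epsilon/(1-\gamma)$. For every feasible $y_0$:

\textbf{a)} $|V_0(y_0)-\hat\Lambda^\infty(\sigma_0(y_0))|\leq\beta$.

\textbf{b)} If $\hat\pi(s)$ minimizes $\hat{Q}_{\hat\Lambda^\infty}(s,\cdot)$ for all $s$, and $\hat g_k:=\hat\pi\circ\sigma_k$, then $0\leq V_0^{\hat{\g}}(y_0)-V_0(y_0)\leq2\beta$.

\textbf{c)} If, in addition, $[[C_k,S_{k+1}|m,u]]\subseteq\mathcal{K}(\sigma_k(m),u)$ for all $k,u$ and feasible $m$, then b) holds with $\beta$ in place of $2\beta$.
\end{theorem}

\begin{proof}
Use \eqref{eq:F} with $m_0=y_0$ and $\Lambda=\hat\Lambda^\infty$, viewed as constant in $z$, and omit $\Lambda$ from $F_k^{\g}$ and $F_k$. Equations \eqref{eq:now} and \eqref{eq:limit} still hold, since they did not use \eqref{eq:info}. Because $A_k=\alpha(m)$ on $\Omega(m)$, the grouping that gave \eqref{eq:next} now gives
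\begin{equation}\label{eq:nextobs}
F_{k+1}^{\g}=\sup_m\big(\alpha(m)+\gamma^kq_k(m,g_k(m))\big),
\end{equation}
where $q_k(m,u)$ is the supremum of $c+\gamma\Lambda(s')$ over $[[C_k,S_{k+1}|m,u]]$. The function $c+\gamma\Lambda(s')$ is $\hat L$-Lipschitz, so \eqref{eq:haus} yields
\begin{equation}\label{eq:residual}
|q_k(m,u)-\hat{Q}_\Lambda(\sigma_k(m),u)|\leq\hat L\epsilon.
\end{equation}

\textit{a)} By \eqref{eq:residual} and $\hat{\mathcal{T}}\Lambda=\Lambda$, the number $\inf_uq_k(m,u)$ is within $\hat L\epsilon$ of $\Lambda(\sigma_k(m))$. Minimize \eqref{eq:nextobs} over $g_k$ using \eqref{eq:swap}, compare with \eqref{eq:now}, and minimize over the other laws. This gives $|F_{k+1}-F_k|\leq\gamma^k\hat L\epsilon$. Now sum over $k$, using $F_0=\Lambda(\sigma_0(y_0))$ and \eqref{eq:limit}.

\textit{b)} By \eqref{eq:residual}, $q_k(m,\hat g_k(m))$ is also within $\hat L\epsilon$ of $\Lambda(\sigma_k(m))$, so $|F_{k+1}^{\hat{\g}}-F_k^{\hat{\g}}|\leq\gamma^k\hat L\epsilon$. Summing gives $V_0^{\hat{\g}}(y_0)\leq\Lambda(\sigma_0(y_0))+\beta$. Combine this with a) and $V_0\leq V_0^{\hat{\g}}$.

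\textit{c)} The inclusion gives $q_k(m,\hat g_k(m))\leq\Lambda(\sigma_k(m))$, so $F_k^{\hat{\g}}$ is nonincreasing in $k$. Hence $V_0^{\hat{\g}}(y_0)\leq\Lambda(\sigma_0(y_0))\leq V_0(y_0)+\beta$.
\end{proof}

\begin{remark}
Parts a) and b) contain \cite[Theorem 3]{DFVM}. That theorem assumes that every $\hat\Lambda^n$ is $L$-Lipschitz, a property that passes to the limit $\hat\Lambda^\infty$.
\end{remark}

\begin{remark}
The inclusion in c) holds when $\mathcal{K}(s,u)$ is the true conditional range given $(s,u)$, since conditioning on less information enlarges a range. It may fail for sets learned from data. The idea that an over-approximation bounds closed-loop performance from above is familiar from symbolic control \cite{RR}.
\end{remark}

\section{Example}\label{sec:example}

The constants in parts a) and c) of Theorem \ref{thm:approx} cannot be lowered. Let $\mathcal{W}=\mathcal{U}=\{0,1\}$, $Y_t=W_0$, and $C_t=\epsilon|U_t-W_0|$. Copying the observation costs nothing, so $V_0=0$. Take $\mathcal{S}=\{s\}$ and $\mathcal{K}(s,u)=\{0,\epsilon\}\times\{s\}$. Each range $[[C_k,S_{k+1}|m,u]]$ is a one-point subset of $\mathcal{K}(s,u)$, at Hausdorff distance $\epsilon$ from it. Here $\hat L=1$ and $\hat\Lambda^\infty=\epsilon/(1-\gamma)=\beta$, so a) is an equality. The strategy $\hat{\g}$ repeats one action $u$. For $y_0\neq u$ its cost is $\beta$, which attains the bound in c).

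\section{Conclusions}\label{sec:conc}

With bounded discounted costs and perfect recall, the information-state theorem of \cite{DFVM} takes three steps: regroup a supremum, minimize the last control law term by term, and bound a geometric tail. The two formulas produced by the regrouping also give the optimality of minimizing actions and, for observable costs under a Lipschitz condition, the approximation bounds.

\end{document}
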